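\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A short convergence proof for single-loop variance reduction\\ in Bregman setups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Wang and Zhang (arXiv:2511.16007), the expected gap bound for their single-loop Bregman method for monotone finite-sum variational inequalities. The step sizes and the constant are unchanged, and the norm and the batch size are arbitrary. One elementary inequality for a conjugate function replaces the variance computation, the auxiliary sequence and the separate estimates of the cross terms. The original argument uses a variance identity that fails for non-Euclidean norms, and it treats the new iterate as independent of the snapshot. Our proof does neither. The same lemmas give the two almost sure convergence theorems of that paper under weaker conditions.
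\end{abstract}

\section{Introduction}

Let $\mathcal X$ be a real space of finite dimension with a pairing $\ip{\cdot}{\cdot}$, an arbitrary norm $\|\cdot\|$ and the dual norm $\|\cdot\|_*$. Given a nonempty closed convex set $K\subset\mathcal X$, a proper convex lower semicontinuous function $g$ on $K$ and an operator $F=\frac1M\sum_{i=1}^M F_i$, we look for $x^*\in K$ with
\begin{equation}\label{vi}
\ip{F(x^*)}{u-x^*}+g(u)-g(x^*)\ge0\qquad\text{for all }u\in K.
\end{equation}

For monotone Lipschitz $F$, the forward-reflected-backward method of Malitsky and Tam \cite{MT} solves \eqref{vi} with one proximal step per iteration. Alacaoglu, Malitsky and Cevher \cite{AMC} gave a variance-reduced version, which evaluates the whole sum only at a random snapshot point. Other variance-reduced methods with Bregman distances are due to Alacaoglu and Malitsky \cite{AM}, Alizadeh et al.\ \cite{AYJ} and Pichugin et al.\ \cite{P}.

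Wang and Zhang \cite{WZ} added inertia and batching to the method of \cite{AMC} and changed its snapshot rule; see Algorithm~\ref{alg} below. Their main estimate \cite[Theorem 3.3]{WZ}, from which their $\mathcal O(\sqrt M/\varepsilon)$ bound is derived, is
\begin{equation}\label{main}
\E[\Gap(z^S)]\le\frac{2+\alpha-\gamma}{\alpha S}\,\sup_{u\in C}D(u,x_0).
\end{equation}
Here $z^S$ is the average of $S$ iterates, $\alpha$ is the step size, $\gamma$ is the inertial parameter and $D$ is the Bregman distance. They also state almost sure convergence \cite[Theorems 3.1 and 3.2]{WZ}. We know of no other proof of these results.

The proof of \eqref{main} in \cite{WZ} bounds the variance of the batch and imports from \cite{AM} a maximal inequality based on the auxiliary sequence of \cite{NJLS}. It then carries three cross terms through a long chain of estimates. Two of its steps do not hold as written. The variance bound is a Euclidean computation, and for $\ell_p$ norms the corresponding bound in \cite[Lemma 2b]{P} has a factor logarithmic in the dimension. Also, the distance from the new iterate to the snapshot is averaged as if the two were independent. Section~\ref{sec:ex} gives a counterexample to each step.

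We prove \eqref{main} as stated, without bounding the variance at all. The sampling error enters only through a conjugate of $D$, and inside that conjugate the samples can be replaced by their means one at a time (Lemma~\ref{lem:batch}). The dependence on the snapshot costs one triangle inequality (Lemma~\ref{lem:coin}). What remains is a telescoping sum and the inequality $(5-t)(2+t)\le12$ on $[0,1]$. Table~\ref{tab} compares the two arguments.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of \eqref{main}}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Step & Wang and Zhang \cite{WZ} & This paper\\ \hline
Variance of the batch & Euclidean expansion & not needed\\ \hline
Supremum under the expectation & Euclidean auxiliary sequence & Lemma~\ref{lem:batch}\\ \hline
Drift and noise cross terms & estimated separately & Lemma~\ref{lem:batch}\\ \hline
Distance to the snapshot & independence assumed & Lemma~\ref{lem:coin}\\ \hline
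\end{tabular}
\end{table}

Several ingredients are known. The telescoping quantity is that of \cite{MT,AMC,WZ}. Bounding expected suprema through the smoothness of a conjugate is the method of Kakade, Shalev-Shwartz and Tewari \cite{KST}; see also \cite{JN}. Our use of uncentred second moments is a form of the Bregman variance decomposition \cite[Lemma 5]{DEH}, and a batch is also processed sample by sample in \cite[Lemma 2b]{P}. Lemma~\ref{lem:coin} is a stability argument in the spirit of \cite{BE}. Our contribution is to combine these ideas so that nothing is lost in the step size or the constant.

Section 2 collects the tools, and Section 3 contains the algorithm and its analysis. Section 4 gives the two examples, and Section 5 concludes.

\section{Preliminaries}

Functions on $K$ are extended by $+\infty$. As in \cite{WZ}, $f$ is a proper convex lower semicontinuous function on $K$ with $\dom g\subset\dom f$. It is differentiable on $\dom\partial f$ and $1$-strongly convex:
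\begin{equation}\label{sc}
D(x,z):=f(x)-f(z)-\ip{\nabla f(z)}{x-z}\ge\tfrac12\|x-z\|^2,\qquad x\in\dom f,\ z\in\dom\partial f.
\end{equation}
For $z\in\dom\partial f$ and $y\in\mathcal X$ put
\[
\varphi_z(y)=\max_{u\in\dom f}\{\ip{y}{u-z}-D(u,z)\}.
\]
By \eqref{sc} the maximum is attained. The maximizer lies in $\dom\partial f$, because $y+\nabla f(z)$ is a subgradient of $f$ there. The definition and \eqref{sc} give
\begin{equation}\label{fy}
\ip{y}{u-z}-D(u,z)\le\varphi_z(y)\le\tfrac12\|y\|_*^2,\qquad u\in\dom f.
\end{equation}

The first lemma is the usual three-point inequality \cite{CT}.

\begin{lemma}\label{lem:prox}
Let $\psi$ be proper and convex, and let $x^+\in\dom\psi\cap\dom\partial f$ minimize $\psi+f$. Then
\begin{equation}\label{three}
(\psi+f)(u)\ge(\psi+f)(x^+)+D(u,x^+),\qquad u\in\dom f.
\end{equation}
If $x'\in\dom\partial f$ minimizes $\psi+f+\ip{v}{\cdot}$, then $\|x'-x^+\|\le\|v\|_*$.
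\end{lemma}

\begin{proof}
Moving from $x^+$ towards $u$ and using the convexity of $\psi$ gives
\begin{equation}\label{opt}
\psi(u)-\psi(x^+)+\ip{\nabla f(x^+)}{u-x^+}\ge0,
\end{equation}
which is \eqref{three}. Adding \eqref{three} for the two problems gives
$\|x'-x^+\|^2\le D(x',x^+)+D(x^+,x')\le\ip{v}{x^+-x'}$.
\end{proof}

\begin{lemma}\label{lem:batch}
If $v_1,\dots,v_b$ are independent square-integrable random vectors and $y\in\mathcal X$, then
\[
\E\,\varphi_z\Big(y+\sum_i v_i\Big)\le\varphi_z\Big(y+\sum_i\E v_i\Big)+\frac12\sum_i\E\|v_i\|_*^2 .
\]
\end{lemma}

\begin{proof}
By independence we may replace the vectors by their means one at a time, so it suffices to treat a single vector $v$. Let $\bar u$ attain $\varphi_z(y)$. By \eqref{three}, $\ip{y}{u-z}-D(u,z)\le\varphi_z(y)-D(u,\bar u)$. Add $\ip{v}{u-z}$, maximize over $u$ and use \eqref{fy} at $\bar u$:
\[
\varphi_z(y+v)\le\varphi_z(y)+\ip{v}{\bar u-z}+\tfrac12\|v\|_*^2 .
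\]
The first two terms on the right have mean $\ip{y+\E v}{\bar u-z}-D(\bar u,z)\le\varphi_z(y+\E v)$.
\end{proof}

The next lemma is needed only for almost sure convergence.

\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{lem:rs}
Let $U_s,\beta_s\ge0$ be adapted to a filtration $(\mathcal F_s)$. Suppose that $\E[U_{s+1}\mid\mathcal F_s]\le U_s+\beta_s$ and $\sum_s\beta_s<\infty$ almost surely. Then $U_s$ has a finite limit almost surely.
\end{lemma}

\begin{definition}[\cite{AM}]\label{def}
An oracle $F_\xi$, $\xi\in\{1,\dots,M\}$, is \emph{variable $\bar L$-Lipschitz in mean} if to all $x,w\in\dom g$ there corresponds a law $Q_{x,w}$ of $\xi$ under which $\E F_\xi=F$ on $\dom g$ and
$\E\|F_\xi(x)-F_\xi(w)\|_*^2\le\bar L^2\|x-w\|^2$.
\end{definition}

\section{Algorithm and convergence analysis}

\begin{algorithm}[Wang and Zhang \cite{WZ}]\label{alg}
Fix $\gamma,p\in(0,1]$, $\alpha>0$, a batch size $b$ and $x_{-1}=x_0=w_{-1}=w_0$. For $s=0,1,\dots$ do the following.
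\begin{enumerate}
\item Draw $\xi_1,\dots,\xi_b$ independently from $Q_{x_s,w_{s-1}}$ and put
$\delta_s=\frac1b\sum_{i=1}^b\big(F_{\xi_i}(x_s)-F_{\xi_i}(w_{s-1})\big)$.
\item Compute
\[
x_{s+1}=\argmin_{x\in K}\big\{\alpha g(x)+\alpha\ip{F(w_s)+\delta_s}{x}+\gamma D(x,x_s)+(1-\gamma)D(x,x_{s-1})\big\}.
\]
\item Toss an independent coin: $w_{s+1}=x_{s+1}$ with probability $p$, and $w_{s+1}=x_s$ otherwise.
\end{enumerate}
\end{algorithm}

In \cite{WZ} the two distances in step 2 are written as $D(x,\bar x_s)$, where $\nabla f(\bar x_s)=\gamma\nabla f(x_s)+(1-\gamma)\nabla f(x_{s-1})$. This changes the objective by a constant. As there, the iterates are understood to lie in $\dom g\cap\dom\partial f$, so that the steps are defined. Each iterate takes finitely many values, so integrability is automatic.

The assumptions are those of \cite{WZ}, with constants $L,\bar L>0$.
\begin{itemize}
\item[(A1)] The solution set $S_1$ of \eqref{vi} is nonempty.
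\item[(A2)] $\ip{F(x)-F(y)}{x-y}\ge0$ for $x,y\in K$.
\item[(A3)] The oracle satisfies Definition~\ref{def}.
\item[(A4)] $\|F(x)-F(y)\|_*\le L\|x-y\|$ for $x,y\in K$.
\end{itemize}
By Jensen's inequality $F$ is $\bar L$-Lipschitz on $\dom g$. We use the value of $L$ only on $\dom g$, so we may assume $L\le\bar L$. Put
\[
\sigma^2=\bar L^2/b,\qquad \Lambda^2=\min\{L^2+\sigma^2,\bar L^2\},\qquad m_s=F(x_s)-F(w_{s-1}),\qquad r_s=\|x_s-w_{s-1}\|.
\]
Then $L\le\Lambda$, $\|m_s\|_*\le Lr_s$ and $r_0=0$.

Let $\E_s$ denote expectation given everything before iteration $s$, including $w_s$. By (A3), $\E_s\delta_s=m_s$ and $\E_s\|\delta_s\|_*^2\le\bar L^2r_s^2$. For $\tau\in\mathbb R$ and for $y,z$ known before iteration $s$, Lemma~\ref{lem:batch} gives
\begin{equation}\label{noise}
\E_s\varphi_z(y+\tau\delta_s)\le\varphi_z(y+\tau m_s)+\tfrac12\tau^2\sigma^2r_s^2 .
\end{equation}
Write $G(x,u)=\ip{F(u)}{x-u}+g(x)-g(u)$. For a given $S\ge1$ define $A,B,R\ge0$ by
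\[
A^2=\sum_{s=0}^{S-1}\E\|x_{s+1}-x_s\|^2,\quad
B^2=\sum_{s=0}^{S-1}\E\|x_{s+1}-x_{s-1}\|^2,\quad
R^2=\sum_{s=0}^{S-1}\E\|x_{s+1}-w_s\|^2=\sum_{s=0}^{S}\E r_s^2 .
\]

\begin{lemma}\label{lem:energy}
Assume (A2)--(A4). There is a random variable $Z$ such that, simultaneously for all $u\in\dom g$,
\begin{equation}\label{sum}
\alpha\sum_{s=0}^{S-1}G(x_{s+1},u)\le(2-\gamma)D(u,x_0)+\alpha\sum_{s=0}^{S-1}\ip{\delta_s-m_s}{u-x_s}+Z,
\end{equation}
and for every $\lambda\in(0,\gamma]$,
\begin{equation}\label{Z}
2\,\E Z\le\frac{\alpha^2\Lambda^2}{\lambda}R^2-(\gamma-\lambda)A^2-(1-\gamma)B^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put
\begin{align*}
V_s(u)&=D(u,x_s)+(1-\gamma)D(u,x_{s-1})+\alpha\ip{m_s}{u-x_s},\\
e_s&=\alpha\ip{\delta_s}{x_s-x_{s+1}}-\gamma D(x_{s+1},x_s)-(1-\gamma)D(x_{s+1},x_{s-1}).
\end{align*}
Apply \eqref{three} to step 2, substitute $F(w_s)=F(x_{s+1})-m_{s+1}$ and use (A2). This gives
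\begin{equation}\label{step}
\alpha G(x_{s+1},u)\le V_s(u)-V_{s+1}(u)+\alpha\ip{\delta_s-m_s}{u-x_s}+e_s .
\end{equation}
We have $V_0(u)=(2-\gamma)D(u,x_0)$, and $-V_S(u)\le\frac12\alpha^2\Lambda^2r_S^2$ by \eqref{fy}. Summing gives \eqref{sum} with $Z=\frac12\alpha^2\Lambda^2r_S^2+\sum_{s<S}e_s$.

By \eqref{fy} and \eqref{noise},
\[
\E_s\big[\alpha\ip{\delta_s}{x_s-x_{s+1}}-\lambda D(x_{s+1},x_s)\big]
\le\lambda\,\E_s\varphi_{x_s}\Big(-\frac\alpha\lambda\delta_s\Big)
\le\frac{\alpha^2(L^2+\sigma^2)}{2\lambda}r_s^2 .
\]
By \eqref{fy} alone, the same bound holds with $\bar L^2$ in place of $L^2+\sigma^2$, so it holds with $\Lambda^2$. Apply \eqref{sc} to the rest of $e_s$, sum, and use $\lambda\le1$ for the term $r_S^2$.
\end{proof}

\begin{lemma}\label{lem:coin}
Assume (A4) and $0<p<1$, and put $T=\sqrt{pA^2+(1-p)B^2}$. Then $R\le T+\frac12\alpha LA$.
\end{lemma}

\begin{proof}
Let $\E'$ denote expectation given $x_{s-1}$, $x_s$ and $\delta_s$. The coin that selects $w_s$ is independent of these, because the law $Q_{x_s,w_{s-1}}$ does not involve it. (For $s=0$, imagine a coin both of whose outcomes give $x_0$.) So, conditionally, the pair $(w_s,x_{s+1})$ equals $(x_s,x')$ with probability $p$ and $(x_{s-1},x'')$ otherwise. By Lemma~\ref{lem:prox}, $\|x'-x''\|\le\alpha L\|x_s-x_{s-1}\|$. The mean $\hat x_s=px'+(1-p)x''$ satisfies
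\begin{align*}
\E'\|x_{s+1}-\hat x_s\|^2&=p(1-p)\|x'-x''\|^2\le\tfrac14\alpha^2L^2\|x_s-x_{s-1}\|^2,\\
\E'\|\hat x_s-w_s\|^2&=p\|\hat x_s-x_s\|^2+(1-p)\|\hat x_s-x_{s-1}\|^2\\
&\le\E'\big[p\|x_{s+1}-x_s\|^2+(1-p)\|x_{s+1}-x_{s-1}\|^2\big],
\end{align*}
the last step by Jensen's inequality. Now use the triangle inequality for the norm $(\sum_{s<S}\E\|\cdot\|^2)^{1/2}$.
\end{proof}

When $0<p<\gamma<1$ we write
\[
q=\frac{1-\gamma}{1-p}\in(0,1),\qquad\text{so that}\qquad 1-q=\frac{\gamma-p}{1-p}\le\gamma .
\]
Since $\gamma A^2+(1-\gamma)B^2=(1-q)A^2+qT^2$, inequality \eqref{Z} becomes
\begin{equation}\label{Zq}
2\,\E Z\le\frac{\alpha^2\Lambda^2}{\lambda}R^2-(1-q-\lambda)A^2-qT^2 .
\end{equation}

We treat almost sure convergence first. The proof of the gap bound, Theorem~\ref{thm:gap}, does not depend on it.

\begin{theorem}\label{thm:as}
Assume (A1)--(A4), and let $\nabla f$ be continuous on the closure of $\dom g$. Suppose that either
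\begin{itemize}
\item[(a)] $0<p<\gamma<1$ and $\alpha^2\Lambda^2(1+q)<q(1-q)$, or
\item[(b)] $p=1$ and $2\alpha\Lambda<\gamma$.
\end{itemize}
Then almost surely $x_s$ converges to a point of $S_1$.
\end{theorem}

\begin{proof}
Put $h=\alpha\Lambda$. In case (a), Lemma~\ref{lem:coin} and the Cauchy--Schwarz inequality give $R^2\le(\frac1q+\frac12)(qT^2+\frac12h^2A^2)$. With $\lambda=h^2(\frac1q+\frac12)<1-q$, inequality \eqref{Zq} yields
\[
2\,\E Z\le-\big(1-q-h^2(1+1/q)\big)A^2 .
\]
In case (b), $R=A$, and \eqref{Z} with $\lambda=h$ yields $2\,\E Z\le-(\gamma-2h)A^2$. In both cases the coefficient of $A^2$ is negative.

Let $x^*\in S_1$. Since $G(\cdot,x^*)\ge0$, inequality \eqref{sum} gives $-\E Z\le(2-\gamma)D(x^*,x_0)$. Hence $A$ and $R\le2A$ are bounded uniformly in $S$. So $\|x_{s+1}-x_s\|^2$, $r_s^2$, $\|m_s\|_*^2$ and $\|\delta_s\|_*^2$ have summable means and tend to zero almost surely.

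By \eqref{sc}, $U_s:=V_s(x^*)+\alpha^2\|m_s\|_*^2\ge\frac14\|x_s-x^*\|^2$. By \eqref{step} and \eqref{fy},
\[
\E_sU_{s+1}\le U_s+\alpha^2\,\E_s\big[\|m_{s+1}\|_*^2+\|\delta_s\|_*^2/(2\gamma)\big].
\]
Lemma~\ref{lem:rs} shows that, almost surely, $(x_s)$ is bounded and $W_s(x^*)$ converges, where
\[
W_s(u)=D(u,x_s)+(1-\gamma)D(u,x_{s-1}).
\]
Apply this to finitely many solutions whose affine hull contains $S_1$. As $W_s-(2-\gamma)f$ is affine, $W_s$ converges at every point of $S_1$ on a single event of probability one.

Fix an outcome with all these properties and a subsequence $x_{s_j}\to\tilde x$. Then $x_{s_j\pm1}$ and $w_{s_j}$ also tend to $\tilde x$. For $u\in\dom g$, condition \eqref{opt} reads
\[
\alpha g(x_{s+1})\le\alpha g(u)+\big\langle\alpha F(w_s)+\alpha\delta_s+\nabla f(x_{s+1})-\gamma\nabla f(x_s)-(1-\gamma)\nabla f(x_{s-1}),\,u-x_{s+1}\big\rangle .
\]
Passing to the lower limit along $s_j$ shows that $\tilde x\in S_1$, so $W_s(\tilde x)$ converges. By the continuity of $\nabla f$, $W_{s_j}(\tilde x)\to0$. Thus $W_s(\tilde x)\to0$, and $x_s\to\tilde x$ by \eqref{sc}.
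\end{proof}

\begin{remark}
Theorem~\ref{thm:as} contains Theorems 3.1 and 3.2 of \cite{WZ}, whose proofs likewise use the continuity of $\nabla f$ at all cluster points. The hypotheses of the first include $\bar L^2<q$ and $\alpha\le1-q$. These give $\alpha^2\Lambda^2(1+q)<q(1-q)(1-q^2)$, so (a) holds. The second assumes $\alpha(1+\bar L^2)<\gamma$, which implies (b). The remaining step size conditions there, and the continuity of $F_\xi$, are not needed.
\end{remark}

We turn to the main theorem. For a compact set $C\subset K$ meeting $\dom g$, put
\[
\Gap(z)=\sup_{u\in C\cap\dom g}G(z,u),\qquad z^S=\frac1S\sum_{s=0}^{S-1}x_{s+1}.
\]

\begin{theorem}[{\cite[Theorem 3.3]{WZ}}]\label{thm:gap}
Assume (A2)--(A4), $0<p<\gamma<1$ and
\[
\alpha\le\min\left\{\frac{\gamma-p}{2(1-p)},\ \frac{(1-\gamma)b}{(1-p)(2\bar L^2+bL^2)}\right\}.
\]
Then, for every $S\ge1$,
\[
\E[\Gap(z^S)]\le\frac{2+\alpha-\gamma}{\alpha S}\,\sup_{u\in C}D(u,x_0).
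\]
\end{theorem}

\begin{proof}
The step size condition says that $2\alpha\le1-q$ and $\alpha(L^2+2\sigma^2)\le q$.

Let $N_s=\sum_{k<s}(\delta_k-m_k)$. By \eqref{fy},
\[
\sum_{s<S}\ip{\delta_s-m_s}{u-x_s}\le D(u,x_0)+\varphi_{x_0}(N_S)+\sum_{s<S}\ip{\delta_s-m_s}{x_0-x_s}.
\]
The last sum has mean zero. Inequality \eqref{noise} with $y=N_s-m_s$ and $\tau=1$ reads $\E_s\varphi_{x_0}(N_{s+1})\le\varphi_{x_0}(N_s)+\frac12\sigma^2r_s^2$, so $\E\varphi_{x_0}(N_S)\le\frac12\sigma^2R^2$. Insert the display in \eqref{sum}, use the convexity of $G(\cdot,u)$, and take the supremum and then the expectation:
\[
\alpha S\,\E[\Gap(z^S)]\le(2+\alpha-\gamma)\sup_{u\in C}D(u,x_0)+\tfrac12\big(\alpha\sigma^2R^2+2\,\E Z\big).
\]
It remains to show that the last bracket is at most zero. Take $\lambda=\frac32\alpha\le\gamma$ in \eqref{Zq}. Since $1-q-\lambda\ge\frac\alpha2$, the bracket is at most
\[
cR^2-\big(qT^2+\tfrac\alpha2A^2\big),\qquad c=\tfrac\alpha3(2L^2+5\sigma^2).
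\]
Put $t=\alpha L^2/q\in[0,1]$. Then $c=\frac56\alpha(L^2+2\sigma^2)-\frac16\alpha L^2\le q(5-t)/6$. By Lemma~\ref{lem:coin}, the Cauchy--Schwarz inequality and $q\le1$,
\[
R^2\le\Big(\frac1q+\frac{\alpha L^2}2\Big)\big(qT^2+\tfrac\alpha2A^2\big)\le\frac{2+t}{2q}\big(qT^2+\tfrac\alpha2A^2\big).
\]
Finally, $(5-t)(2+t)=12-(1-t)(2-t)\le12$, so $cR^2\le qT^2+\frac\alpha2A^2$.
\end{proof}

\begin{corollary}\label{cor}
In Theorem~\ref{thm:gap} take $M\ge3$, $p=1/M$, $\gamma=p+1/\sqrt M$ and the largest admissible $\alpha$. Then
\[
\E[\Gap(z^S)]\le\frac{4\max\{\sqrt M,\ 4(L^2+2\sigma^2)\}}{S}\,\sup_{u\in C}D(u,x_0).
\]
For fixed $L$, $\bar L$ and $\sup_C D(\cdot,x_0)$, an expected gap of $\varepsilon$ is thus reached in $\mathcal O(\sqrt M/\varepsilon)$ iterations.
\end{corollary}

\begin{proof}
Here $1-q=\sqrt M/(M-1)\le\sqrt3/2$, so $q>1/8$ and $1/\alpha\le\max\{2\sqrt M,\,8(L^2+2\sigma^2)\}$. Also $2+\alpha-\gamma\le2$.
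\end{proof}

\begin{remark}
Corollary~\ref{cor} counts iterations. In \cite[Corollary 3.1]{WZ} the same order is claimed for evaluations of the components, by charging $pM+2$ per iteration. That cost belongs to the rule $w_{s+1}\in\{x_{s+1},w_s\}$ of \cite{AMC}. In Algorithm~\ref{alg}, an iterate $x_s$ escapes being a snapshot only if the coins select $w_s=x_{s-1}$ and $w_{s+1}=x_{s+1}$, which has probability $p(1-p)\le\frac14$. So on average $F$ is needed in full at three quarters of the iterates or more, and we do not claim that count of evaluations.
\end{remark}

\section{Examples}\label{sec:ex}

The examples show why Lemmas~\ref{lem:batch} and~\ref{lem:coin} cannot be replaced by the corresponding steps of \cite{WZ}. They are not used in the proofs.

\begin{example}
Lemma 3.1 of \cite{WZ} rests on deducing $\E\|\delta-\E\delta\|_*^2\le\bar L^2\|x-w\|^2/b$ from (A3), where $\delta$ is the average of $b$ independent copies of $F_\xi(x)-F_\xi(w)$. Take $\mathbb R^n$ with the $\ell_1$ norm and $F_\xi(x)=x^{(1)}\xi$, where $x^{(1)}$ is the first coordinate and $\xi$ is uniform on $\{-1,1\}^n$. Then $F=0$ and $\bar L=1$. Let $x-w=(1,0,\dots,0)$. We have $\|\delta\|_\infty=1$ whenever the $b$ samples agree in some coordinate, so
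\[
\E\|\delta-\E\delta\|_\infty^2\ge1-(1-2^{1-b})^n .
\]
For every $b\ge2$ this exceeds $1/b$ when $n$ is large. Inequality \eqref{noise} nevertheless keeps the factor $1/b$ in every dimension.
\end{example}

\begin{example}
The proofs of Lemma 3.2 and Theorem 3.3 in \cite{WZ} use the identity $R=T$, term by term. Take $K=\mathbb R$, $f(x)=x^2/2$, $g=0$, $M=1$, $F(x)=x$, $x_0=1$ and $0<p<1$. Then $x_{s+1}=\gamma x_s+(1-\gamma)x_{s-1}-\alpha\delta_s-\alpha w_s$. With $\E'$ as in Lemma~\ref{lem:coin},
\[
\E'\big[(x_{s+1}-w_s)^2-p(x_{s+1}-x_s)^2-(1-p)(x_{s+1}-x_{s-1})^2\big]=2\alpha p(1-p)(x_s-x_{s-1})^2,
\]
because the left side is $-2$ times the conditional covariance of $x_{s+1}$ and $w_s$. As $x_1-x_0=-\alpha$, we get $R>T$ for all $S\ge2$. So even the inequality $R\le T$, which is the direction needed there, fails.
\end{example}

\section{Conclusions}

For monotone problems, the analysis of Algorithm~\ref{alg} reduces to one telescoping sum and one short estimate for each source of randomness.
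\begin{itemize}
\item[(i)] The gap bound of \cite{WZ} holds with its original step sizes and constant, in every norm and for every batch size. Its proof needs no variance bound, no auxiliary sequence and no quoted result.
\item[(ii)] The same lemmas, with the Robbins--Siegmund theorem, give almost sure convergence for a larger range of parameters.
\item[(iii)] The bound $\mathcal O(\sqrt M/\varepsilon)$ is established for iterations only. The results of \cite{WZ} on weak Minty solutions and on linear rates rest on different hypotheses and are not treated here.
\end{itemize}

\end{document}
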